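\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vecto}{vec}
\DeclareMathOperator{\diag}{diag}

\title{The Effective Dimension of Multivariate Online Linear Regression\\ and Hierarchical Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

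\begin{abstract}
We study online linear regression with vector responses and matrix features. Hihat, Garrigos, Fermanian and Bussy bounded the regret of their MultiVAW algorithm by a log-determinant, which is of order $d\log T$ for $d$ parameters. We show that, for the same algorithm and under the same assumptions, $d$ can be replaced by an effective dimension $D\in[1,d]$, an explicit function of the singular values of the features. Whatever singular values are prescribed, no forecaster can bring the coefficient of $\log T$ below $D-1$. For an arbitrary bounded class of features, we characterize the minimax coefficient exactly and show that MultiVAW attains it. As an application, we compute this coefficient within a factor $8$ for every hierarchy of time series observed with missing nodes.
\end{abstract}

\section{Introduction}

In online linear regression, a learner repeatedly sees some features, predicts a response, and then finds out its true value. For scalar responses, the price of not knowing the best linear predictor in advance is well understood: over $T$ time steps, each of the $d$ parameters costs $\log T$ \citep{vovk,azoury}.

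Many forecasting tasks involve several responses at once. A retailer predicts the sales of products and of the categories that contain them, and a grid operator predicts the load of households, districts and regions. Motivated by such \emph{hierarchical} time series, \citet{hihat} considered a \emph{multivariate} model in which the features form a matrix. Their main theorem extends the $d\log T$ guarantee to this model, and their conclusion asks how the structure of the hierarchy affects the rate.

A vector response, however, carries information about many directions of the parameter space, while a response of bounded norm cannot deviate much in all of them. We should therefore expect to pay for fewer than $d$ parameters. The log-determinant cannot show this, since it depends only on the cumulated Gram matrix. It takes the same value whether the rows of the features arrive together or one at a time.

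In Section~\ref{sec:main}, we determine the number of parameters that must be paid for. It is a function of the singular values of the features, and our upper and lower bounds on it differ by one. The upper bound rests on a truncated log-determinant, which replaces the usual elliptical potential. In Section~\ref{sec:ohf}, we apply this result to hierarchies with $d$ bottom-level series and $m$ features. When aggregated series may be missing, the known factor $dm$ becomes $O(m\sqrt d)$ for trees of bounded depth and $O(md^{2/3})$ for all trees, and both orders are attained. The proofs are gathered in the appendix.

\paragraph{Notations.}
We write $[T]=\{1,\dots,T\}$ and $a_+=\max(a,0)$. Real eigenvalues are sorted as $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $\preceq$ is the Loewner order on symmetric matrices. A matrix $X$ with $d$ columns has $d$ singular values $\sigma_j(X)=\lambda_j(X^\top X)^{1/2}$, some of which may vanish. The Euclidean and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$, and $\norm{\theta}_\Lambda^2=\theta^\top\Lambda\theta$. Canonical basis vectors are denoted by $e_j$, the Kronecker product by $\otimes$, and column stacking by $\vecto$. Scalar functions act on symmetric matrices through their eigenvalues, and $0\log0=0$.

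\section{Problem Statement}

\subsection{Multivariate Online Linear Regression}

We work in the model of \citet{hihat}. At each time step $t\in[T]$:
\begin{enumerate}
\item The learner observes a feature matrix $X_t\in\R^{n_t\times d}$.
\item The learner outputs a prediction $\hat y_t\in\R^{n_t}$.
\item The learner observes a response $y_t\in\R^{n_t}$, with $\norm{y_t}_2\le\bar y$.
\end{enumerate}
The regret against a competitor $\theta\in\R^d$ is
\[
R_T(\theta)=\sum_{t=1}^T\norm{\hat y_t-y_t}_2^2-\sum_{t=1}^T\norm{X_t\theta-y_t}_2^2 .
\]

To discuss optimality, we call \emph{class} any set $\cX$ of matrices with $d$ columns for which $\bar\sigma=\sup_{X\in\cX}\sigma_1(X)$ is positive and finite. Its minimax regret is
\[
\cV_T(\cX)=\inf_{\text{forecasters}}\ \sup_{X_t\in\cX,\ \norm{y_t}_2\le\bar y}\ \sup_{\norm{\theta}_2\le\bar y/\bar\sigma}R_T(\theta).
\]
The forecaster may know $T$, $\bar y$ and $\cX$. We write $\cV(X_{1:T})$ for the same quantity, with the same $\bar\sigma$, when a sequence $X_1,\dots,X_T\in\cX$ is fixed and known in advance. Thus $\cV(X_{1:T})\le\cV_T(\cX)$. Our lower bounds use only the competitors in this ball, while our regret bounds for MultiVAW hold for every $\theta\in\R^d$.

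\subsection{Existing Algorithms and Results}

Given regularization matrices $0\prec\Lambda_1\preceq\dots\preceq\Lambda_T$, the MultiVAW algorithm predicts $\hat y_t=X_t\theta_t$, where
\begin{equation}\label{eq:multivaw}\tag{MultiVAW}
\theta_t=A_t^{-1}b_{t-1},\qquad A_t=\Lambda_t+\sum_{s=1}^tX_s^\top X_s,\qquad b_t=\sum_{s=1}^tX_s^\top y_s .
\end{equation}
It extends the forecaster of \citet{vovk} and \citet{azoury}, of which a vector-valued version also appears in \citet[Appendix~D.3]{foster}. Theorem~3.1 of \citet{hihat} states that
\begin{equation}\label{eq:old}
R_T(\theta)\le\norm{\theta}_{\Lambda_T}^2+\bar y^2\sum_{i=1}^d\log\frac{\lambda_i(A_T)}{\lambda_i(\Lambda_1)} .
\end{equation}

For scalar responses, the resulting term $d\bar y^2\log T$ is optimal \citep{vovk,gaillard}. Moreover, \citet{chen} recently proved that for $d\ge2$ no sublinear bound holds uniformly over both features and competitors.

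For vector responses, coefficients smaller than $d$ are known in particular cases. When $X_t=I_d$, the minimax regret is equivalent to $\bar y^2\log T$ \citep{takimoto}. When all the $X_t$ are injective and uniformly well conditioned, the losses are strongly convex, and gradient descent on a bounded domain has a dimension-free logarithmic regret \citep{hazan}. That argument fails as soon as one singular value vanishes. Finally, in multiple-output regression, where $X_t=x_t^\top\otimes I$, the coefficient is the dimension of $x_t$ \citep[see, e.g.,][Theorem~1]{pai}. We are not aware of an earlier result that identifies the coefficient for general matrix features.

\section{The Effective Dimension}\label{sec:main}

\subsection{Definition of the Effective Dimension}

Let $X\ne0$ have $d$ columns and set $\rho_j=\sigma_j(X)/\sigma_1(X)$. The \emph{effective dimension} of $X$ is
\begin{equation}\label{eq:delta}
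\delta(X)=1+\min_{s\ge0}\Big\{s^2+\sum_{j=2}^d(1-s\rho_j)_+^2\Big\},
\end{equation}
and we let $\delta(0)=1$. Taking $s=0$ shows that $1\le\delta(X)\le d$. The derivative of the objective at $s=0$ is $-2\sum_{j\ge2}\rho_j$, so a nonzero matrix has $\delta(X)=d$ if and only if it has rank one. Taking $s=1/\rho_{d-k}$ gives, for every $0\le k<d$ with $\sigma_{d-k}(X)>0$,
\begin{equation}\label{eq:cond}
\delta(X)\le1+k+\frac{\sigma_1(X)^2}{\sigma_{d-k}(X)^2}.
\end{equation}

\begin{example}
An orthogonal projection of rank $n\ge1$ has $\delta(X)=d-n+2-1/n$. By \eqref{eq:cond}, $\delta(X)$ is bounded independently of $d$ if all but a bounded number of singular values are comparable to the largest one. If $\sigma_j(X)=d+1-j$, the squared condition number is $d^2$, yet \eqref{eq:cond} gives $\delta(X)=O(d^{2/3})$.
\end{example}

\begin{remark}[On the terminology]
The effective dimensions used for kernel methods and bandits \citep[e.g.,][]{valko} are small when the cumulated Gram matrix has few large eigenvalues. Ours is small when each individual feature matrix has many large singular values.
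\end{remark}

For $D\in[1,d]$ and $A\succ0$, we also define the \emph{truncated log-determinant}
\begin{equation}\label{eq:phi}
\Phi_D(A)=\min\Big\{\sum_{i=1}^d\big[w_i\log\lambda_i(A)+(1-w_i)\log(1-w_i)\big]\ :\ w\in[0,1]^d,\ \sum_{i=1}^dw_i=D\Big\}.
\end{equation}
It is nondecreasing in $A$ and satisfies $\Phi_D(cA)=\Phi_D(A)+D\log c$ for $c>0$. We check in the appendix that the minimum is reached at $w_i(A)=(1-\lambda_i(A)/v)_+$, where $v\in(0,\infty]$ makes these weights sum to $D$. For $D=d$, we have $v=\infty$ and $\Phi_d=\log\det$.

\subsection{Regret Bounds for MultiVAW}

We can now state the main result of this paper.

\begin{theorem}\label{thm:main}
Run \eqref{eq:multivaw} with $0\prec\Lambda_1\preceq\dots\preceq\Lambda_T$ on arbitrary features, and let $\max_{t\in[T]}\delta(X_t)\le D\le d$. For all $\theta\in\R^d$,
\begin{align*}
R_T(\theta)&\le\norm{\theta}_{\Lambda_T}^2+\bar y^2\big(\Phi_D(A_T)-\Phi_D(\Lambda_1)\big)\\
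&\le\norm{\theta}_{\Lambda_T}^2+\bar y^2\sum_{i=1}^dw_i\log\frac{\lambda_i(A_T)}{\lambda_i(\Lambda_1)},
\end{align*}
where the weights $w_i=w_i(\Lambda_1)$ lie in $[0,1]$ and sum to $D$.
\end{theorem}

The bound \eqref{eq:old} is the case $D=d$. If every $X_t$ has rank at least two, we can take $D<d$, and the new bound is strictly smaller. The algorithm does not need to know $D$.

The proof of \eqref{eq:old} first bounds the regret through the quantities $\lambda_1(X_tA_t^{-1}X_t^\top)$, and then replaces each of them by a trace. We keep the first step. The new ingredient, Lemma~\ref{lem:potential}, shows that these largest eigenvalues are dominated by the increments of $\Phi_D$. A spectral function of a related water-filling form, adapted to the largest eigenvalues, was used by \citet{nikolov} for subdeterminant maximization.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold for all $\theta\in\R^d$.
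\begin{enumerate}
\item If $\Lambda_t=\lambda I_d$ and $\bar X=\max_t\norm{X_t}_F$, then
\[
R_T(\theta)\le\lambda\norm{\theta}_2^2+D\bar y^2\log\Big(1+\frac{T\bar X^2}{d\lambda}\Big).
\]
\item It suffices to count the $k=\lceil D\rceil$ smallest eigenvalues:
\[
R_T(\theta)\le\norm{\theta}_{\Lambda_T}^2+\bar y^2\sum_{i=d-k+1}^d\Big(1+\log\frac{\lambda_i(A_T)}{\lambda_i(\Lambda_1)}\Big).
\]
\item The basis may be chosen in hindsight: for every invertible $M\in\R^{d\times d}$,
\[
R_T(\theta)\le\norm{\theta}_{\Lambda_T}^2+\Big(\max_{t\in[T]}\delta(X_tM)\Big)\bar y^2\log\lambda_1(\Lambda_1^{-1}A_T).
\]
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

Call a class \emph{rotation invariant} if it is stable under right multiplication by orthogonal matrices. Any class defined by constraints on singular values is of this kind. For all such classes, the effective dimension is optimal up to an additive $1$.

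\begin{theorem}\label{thm:lower}
Let $\cX$ be a rotation invariant class. For every nonzero $X\in\cX$, every $T$ and every $\varepsilon\in(0,1)$,
\[
\cV_T(\cX)\ge(1-\varepsilon)^2\big(\delta(X)-1\big)\bar y^2\log\frac{\varepsilon^3T\sigma_1(X)^2}{20d^2\bar\sigma^2}.
\]
\end{theorem}

Without invariance, the relative positions of the features also matter. For $A\succ0$ and $G\succeq0$, define
\[
\ell(A,G)=\log\big(1+\lambda_1(A^{-1}G)\big),\qquad
\cL_T(\Lambda)=\sum_{t=1}^T\ell\Big(\Lambda+\sum_{s<t}X_s^\top X_s,\ X_t^\top X_t\Big).
\]
This last quantity gives the minimax regret of each feature sequence, up to $O(\log\log T)$ for fixed $d$.

\begin{proposition}\label{prop:sequence}
For every sequence with $\sigma_1(X_t)\le\bar\sigma$, the number $L=\cL_T(\bar\sigma^2I_d)\le d\log(1+T)$ satisfies
\[
L-2d\log(1+L)-3\sqrt d\ \le\ \cV(X_{1:T})/\bar y^2\ \le\ L+1 .
\]
The upper bound is achieved by \eqref{eq:multivaw} with $\Lambda_t=\bar\sigma^2I_d$.
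\end{proposition}

We say that a real function $\Phi$ on positive definite matrices is a \emph{potential of degree $\nu$} for $\cX$ if it is nondecreasing and if, for all $A\succ0$, $c>0$ and $X\in\cX$,
\[
\Phi(cA)=\Phi(A)+\nu\log c,\qquad \ell(A,X^\top X)\le\Phi(A+X^\top X)-\Phi(A).
\]
The log-determinant is a potential of degree $d$ for every class. Theorem~\ref{thm:main} rests on the fact that $\Phi_D$ is a potential of degree $D$ whenever $\delta\le D$ on $\cX$. The next result shows that this method always reaches the optimal coefficient. It is in the spirit of the converse to the Burkholder method in \citet{burkholder}.

\begin{theorem}\label{thm:exact}
For every class $\cX$, the limit
\[
\kappa(\cX)=\lim_{T\to\infty}\frac{\cV_T(\cX)}{\bar y^2\log T}
\]
exists and equals the least degree of a potential for $\cX$. With $\Lambda_t=\bar\sigma^2I_d$, \eqref{eq:multivaw} satisfies $R_T(\theta)\le\bar\sigma^2\norm{\theta}_2^2+\kappa(\cX)\bar y^2\log(1+T)$ for all $T$, all $\theta$ and all features in $\cX$. If $\cX$ is rotation invariant and $D=\sup_{X\in\cX}\delta(X)$, then $D-1\le\kappa(\cX)\le D$.
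\end{theorem}

\section{Application: Online Hierarchical Forecasting}\label{sec:ohf}

\subsection{Setting and Related Work}

A \emph{hierarchy} is a rooted tree with $d\ge2$ leaves in which each internal node has at least two children. It therefore has $n<2d$ nodes. The leaves carry the bottom-level series, and each internal node carries the sum of the series below it. The \emph{summing matrix} $S\in\{0,1\}^{n\times d}$ has one row per node, equal to the indicator of the leaves below that node. The rows of the leaves form $I_d$.

In online hierarchical forecasting (OHF), the learner observes a summing matrix $S_t\in\R^{n_t\times d}$ and a vector $x_t\in\R^m$. It competes with the forecasts $S_t\Theta x_t$, where $\Theta\in\R^{d\times m}$. This is multivariate regression in dimension $dm$, with $X_t=x_t^\top\otimes S_t$ and $\theta=\vecto(\Theta)$. By MultiVAW-OHF we mean \eqref{eq:multivaw} on these features with $\Lambda_t=\lambda I_{dm}$.

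The problem was studied by \citet{bregere} for a constant summing matrix, in which case it reduces to multiple-output regression. Time-varying matrices were introduced by \citet{hihat}. With $\bar x=\max_t\norm{x_t}_2$ and $\bar S=\max_t\norm{S_t}_F$, their Corollary~4.4 gives
\begin{equation}\label{eq:oldohf}
R_T(\Theta)\le\lambda\norm{\Theta}_F^2+dm\bar y^2\log\Big(1+\frac{T\bar x^2\bar S^2}{dm\lambda}\Big).
\end{equation}

\subsection{Regret Guarantees for MultiVAW-OHF}

The matrix $x_t^\top\otimes S_t$ has rank at most $d$ in dimension $dm$, so a direct use of Theorem~\ref{thm:main} would gain little. Our potential can be adapted to the Kronecker structure, after which only the effective dimension of $S_t$ matters.

\begin{proposition}\label{prop:ohf}
For arbitrary matrices $S_t$, all $\Theta\in\R^{d\times m}$ and all invertible $M\in\R^{d\times d}$, MultiVAW-OHF satisfies
\begin{align}
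R_T(\Theta)&\le\lambda\norm{\Theta}_F^2+\Big(\max_t\delta(S_t)\Big)m\bar y^2\log\Big(1+\frac{T\bar x^2\bar S^2}{dm\lambda}\Big),\label{eq:ohf1}\\
R_T(\Theta)&\le\lambda\norm{\Theta}_F^2+\Big(\max_t\delta(S_tM)\Big)m\bar y^2\log\Big(1+\frac{T\bar x^2\bar S^2}{m\lambda}\Big).\label{eq:ohf2}
\end{align}
\end{proposition}

\subsection{Hierarchies with Missing Nodes}

Summing matrices vary over time when some series are neither requested nor observed at some steps. Fix a hierarchy with summing matrix $S$ and an integer $0\le k<d$. Let $\mathcal S_k$ be the set of matrices obtained from $S$ by deleting any number of aggregated rows and at most $k$ bottom-level rows. The structure of the tree enters the regret through the index
\[
h(S)=\max\{j\in[d]:\lambda_j(S^\top S)\ge j\},
\]
which is well defined because $S^\top S\succeq I_d$.

\begin{theorem}\label{thm:tree}
Let $K=2h(S)+k+2$.
\begin{enumerate}
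\item If $S_t\in\mathcal S_k$ for all $t$, then MultiVAW-OHF satisfies, for all $\Theta\in\R^{d\times m}$,
\[
R_T(\Theta)\le\lambda\norm{\Theta}_F^2+Km\bar y^2\log\Big(1+\frac{T\bar x^2\norm{S}_F^2}{m\lambda}\Big).
\]
\item Let $\cX=\{x^\top\otimes S':\norm{x}_2\le1,\ S'\in\mathcal S_k\}$. For all $T$ and all $\varepsilon\in(0,1)$,
\[
\cV_T(\cX)\ge(1-\varepsilon)\frac{Km}{8}\bar y^2\log\frac{\varepsilon^2T}{20m^2d^4}.
\]
\end{enumerate}
In particular, $Km/8\le\kappa(\cX)\le Km$ for every hierarchy.
\end{theorem}

The first item uses only that $S$ contains the rows of $I_d$, so it also covers crossed hierarchies. The second relies on cutting the tree into subtrees, a device familiar from the spectral theory of Hardy operators on trees \citep{evans}. The same cutting bounds the index.

\begin{proposition}\label{prop:index}
A hierarchy with $\Delta$ levels satisfies $h(S)\le\min\{\sqrt{3d\Delta},\,(6d)^{2/3}\}$.
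\end{proposition}

\begin{example}
If the total is the only aggregated series, then $h(S)=1$. If $d=q^2$ products are split into $q\ge2$ categories of size $q$, then $h(S)=\sqrt d$. Finally, attach $q=\lfloor l^2/3\rfloor$ combs to a root, where a comb has $l\ge3$ leaves and records their $l$ partial sums. Any vector $z$ that is constant on each comb satisfies $\norm{Sz}_2^2\ge(l^2/3)\norm{z}_2^2$, so $h(S)\ge q$, while $d=ql$. For $k=0$, the minimax coefficients of these three hierarchies are thus of order $m$, $m\sqrt d$ and $md^{2/3}$. The bound \eqref{eq:oldohf} gives $md$ for all three.
\end{example}

\section{Conclusion}

We have replaced the dimension in the regret bound of MultiVAW by an explicit effective dimension, which is optimal up to an additive $1$ for every profile of singular values. We have also shown that the algorithm attains the minimax coefficient of $\log T$ on every bounded class of features. For hierarchies with missing nodes, this coefficient is governed by a single spectral index of the summing matrix, which answers the question of \citet{hihat} in that setting.

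Our lower bounds are informative once $T$ exceeds a polynomial in the dimension, and we have not determined the minimax regret at shorter horizons. It also remains open whether $\kappa(\cX)$ has an exact closed form for rotation invariant classes or for trees.

\section*{Impact Statement}
This work is a theoretical analysis of an existing forecasting method and involves no data or experiments.

\appendix

\section{Proofs}

We write $G_t=X_t^\top X_t$. For $G=X^\top X$ and $A\succ0$, recall that
\[
\lambda_1(A^{-1}G)=\lambda_1(XA^{-1}X^\top)=\max_{z\ne0}\frac{z^\top Gz}{z^\top Az}.
\]
Hence $\ell(A,G)$ is nonincreasing in $A$, and it is unchanged when $(A,G)$ is replaced by $(M^\top AM,M^\top GM)$ with $M$ invertible. If $a=\lambda_1(A^{-1}G)$, then $\lambda_1((A+\tau G)^{-1}G)=a/(1+\tau a)$ for $\tau\ge0$. It follows that, for $w\ge0$,
\begin{gather}
\ell(A,wG)=\int_0^w\lambda_1\big((A+\tau G)^{-1}G\big)\,d\tau,\label{eq:integral}\\
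\lambda_1\big((A+G)^{-1}G\big)\le\ell(A,G)\le\log\det(A+G)-\log\det A,\label{eq:sandwich}
\end{gather}
where the last inequality holds because its right side is $\sum_i\log(1+\lambda_i(A^{-1}G))$.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma is essentially contained in the proof of \eqref{eq:old} by \citet{hihat}. We include a short argument.

\begin{lemma}\label{lem:vaw}
For all $\theta\in\R^d$, \eqref{eq:multivaw} satisfies $R_T(\theta)\le\norm{\theta}_{\Lambda_T}^2+\bar y^2\cL_T(\Lambda_1)$.
\end{lemma}

\begin{proof}
Let $A_0=\Lambda_1$, $b_0=0$ and $q_t=y_t^\top X_tA_t^{-1}X_t^\top y_t$. Since $b_{t-1}=A_t\theta_t$ and $A_t-A_{t-1}\succeq G_t$,
\begin{align*}
b_t^\top A_t^{-1}b_t&=\theta_t^\top A_t\theta_t+2y_t^\top X_t\theta_t+q_t,\\
b_{t-1}^\top A_{t-1}^{-1}b_{t-1}&\ge2b_{t-1}^\top\theta_t-\theta_t^\top A_{t-1}\theta_t\ge\theta_t^\top A_t\theta_t+\norm{X_t\theta_t}_2^2 .
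\end{align*}
Subtracting and summing over $t$ gives
\[
\sum_{t=1}^T\big(\norm{X_t\theta_t}_2^2-2y_t^\top X_t\theta_t\big)\le\sum_{t=1}^Tq_t-b_T^\top A_T^{-1}b_T\le\sum_{t=1}^Tq_t+\theta^\top A_T\theta-2b_T^\top\theta .
\]
This is $R_T(\theta)\le\norm{\theta}_{\Lambda_T}^2+\sum_tq_t$. Finally, $q_t\le\bar y^2\lambda_1(A_t^{-1}G_t)$ and $A_t\succeq\Lambda_1+\sum_{s\le t}G_s$, so the claim follows from \eqref{eq:sandwich}.
\end{proof}

We now construct the potential. We treat Kronecker features directly, since general features are the case $m=1$, $x=1$. For a $dm\times dm$ matrix $A$ and an invertible $C\in\R^{m\times m}$, write $A^C=(C\otimes I_d)A(C\otimes I_d)^\top$.

\begin{lemma}\label{lem:potential}
Let $m\ge1$ and $D\in[1,d]$. There is a nondecreasing function $\Phi$ on positive definite $dm\times dm$ matrices such that, for all $A\succ0$:
\begin{enumerate}
\item[(a)] $\Phi(A^C)=\Phi(A)+D\log\det(CC^\top)$ for every invertible $C$;
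\item[(b)] $\Phi(A)-\Phi(\lambda I_{dm})\le\frac Dd\log\det(A/\lambda)$ for every $\lambda>0$;
\item[(c)] $\ell(A,X^\top X)\le\Phi(A+X^\top X)-\Phi(A)$ whenever $X=x^\top\otimes S$ with $x\in\R^m$ and $\delta(S)\le D$.
\end{enumerate}
For $m=1$, $\Phi$ equals $\Phi_D$ up to an additive constant, and $w(A)$ attains the minimum in \eqref{eq:phi}.
\end{lemma}

\begin{proof}
If $D=d$, take $\Phi=\log\det$ and use \eqref{eq:sandwich}. Assume from now on that $D<d$.

\emph{Step 1: construction.} Let $f(\zeta)=\log\zeta+1-\zeta$ for $0<\zeta\le1$, and $f(\zeta)=0$ for $\zeta\ge1$. This function is nondecreasing and continuously differentiable, with $f'(\zeta)=(1/\zeta-1)_+$. Thus $A\mapsto\tr f(A)$ is nondecreasing, and it is differentiable with gradient $f'(A)$ \citep{lewis}. Define
\begin{equation}\label{eq:max}
\Phi(A)=\max_{C\text{ invertible}}\big\{\tr f(A^C)-D\log\det(CC^\top)\big\}.
\end{equation}
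To see that the maximum exists, let $c_1,\dots,c_m$ be the eigenvalues of $CC^\top$. Since $A^C\preceq\lambda_1(A)\,CC^\top\otimes I_d$, the objective is at most $\sum_{i=1}^mg(c_i)$, where $g(c)=d\,f(\lambda_1(A)c)-D\log c$. As $0<D<d$, the continuous function $g$ tends to $-\infty$ at $0$ and at $\infty$. The superlevel sets of the objective are therefore compact sets of invertible matrices.

The function $\Phi$ is nondecreasing, as a maximum of nondecreasing functions. Property (a) follows from $(A^C)^{C'}=A^{C'C}$.

\emph{Step 2: property (b) and the case $m=1$.} Let $\psi(w)=w+(1-w)\log(1-w)$. Minimizing a convex function of $w$ shows that
\begin{equation}\label{eq:dual}
f(\zeta)\le w\log\zeta+\psi(w)\quad\text{for all }w\in[0,1],\qquad\text{with equality at }w=(1-\zeta)_+ .
\end{equation}
Take $w=D/d$. Since $\log\det A^C=\log\det A+d\log\det(CC^\top)$, we get $\Phi(A)\le w\log\det A+dm\,\psi(w)$. For $A=\lambda I_{dm}$, the choice $C=\sqrt{(1-w)/\lambda}\,I_m$ gives equality. This proves (b).

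If $m=1$, write $C^2=1/v$. For every $v>0$ and every $w$ admissible in \eqref{eq:phi}, inequality \eqref{eq:dual} gives
\[
\sum_{i=1}^df\big(\lambda_i(A)/v\big)+D\log v\le\sum_{i=1}^d\big[w_i\log\lambda_i(A)+\psi(w_i)\big].
\]
The equation $\sum_i(1-\lambda_i(A)/v)_+=D$ has a solution $v$, because its left side increases continuously from $0$ to $d$. For this $v$ and $w=w(A)$, the two sides above are equal. Hence $w(A)$ is a minimizer and $\Phi=\Phi_D+D$.

\emph{Step 3: reduction of (c) to a trace inequality.} Let $G=X^\top X=xx^\top\otimes S^\top S$, which we may assume nonzero. The function $\tau\mapsto\Phi(A+\tau G)$ is nondecreasing. It is thus differentiable almost everywhere, and its increment on $[0,1]$ is at least the integral of its derivative. By \eqref{eq:integral}, it suffices to show that, for every $A\succ0$,
\begin{equation}\label{eq:dini}
\liminf_{\tau\downarrow0}\frac{\Phi(A+\tau G)-\Phi(A)}{\tau}\ge\lambda_1(A^{-1}G).
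\end{equation}
Let $C$ attain the maximum in \eqref{eq:max}. By (a), replacing $(A,x)$ with $(A^C,Cx)$ changes neither side of \eqref{eq:dini}. We may therefore assume that $C=I_m$ is a maximizer. Both sides are positively homogeneous in $G$, so we may also assume that $\norm{x}_2=\sigma_1(S)=1$. Set
\[
U=f'(A)=(A^{-1}-I)_+,\qquad W=AU=(I-A)_+ .
\]
We have $\Phi(A+\tau G)\ge\tr f(A+\tau G)$, with equality at $\tau=0$. The left side of \eqref{eq:dini} is thus at least $\tr(UG)$. Moreover, the derivative of the objective of \eqref{eq:max} along $C=I_m+\epsilon xx^\top$ vanishes at $\epsilon=0$, which gives
\begin{equation}\label{eq:stationary}
\tr\big(W(xx^\top\otimes I_d)\big)=D.
\end{equation}
It remains to prove that $\lambda_1(A^{-1}G)\le\tr(UG)$.

\emph{Step 4: the trace inequality.} Let $u$ be a unit eigenvector of $XA^{-1}X^\top$ for its largest eigenvalue, and let $r=X^\top u=x\otimes S^\top u$. Then $\norm{r}_2\le1$. Since $A^{-1}\preceq I+U$,
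\begin{equation}\label{eq:beta}
\lambda_1(A^{-1}G)=r^\top A^{-1}r\le1+r^\top Ur=1-\beta+\tr(UG),\qquad\text{where }\beta=\tr\big(U(G-rr^\top)\big).
\end{equation}
We show that $\beta\ge1$. Write $G-rr^\top=xx^\top\otimes Q$, with $Q=S^\top(I-uu^\top)S\succeq0$. Let $\rho_j=\sigma_j(S)$ and $\rho_{d+1}=0$. Since $S^\top S-Q$ has rank at most one, eigenvalue interlacing gives $\lambda_i(Q)\ge\rho_{i+1}^2$ for all $i\in[d]$. Let $\xi_1,\dots,\xi_d$ be corresponding orthonormal eigenvectors of $Q$, and let $z_i=x\otimes\xi_i$. By the definition of $\beta$ and by \eqref{eq:stationary},
\[
\beta\ge\sum_{i=1}^d\rho_{i+1}^2\,z_i^\top Uz_i,\qquad D=\sum_{i=1}^dz_i^\top Wz_i .
\]
For all $\zeta>0$ and $a\ge0$, we have
\[
(1-\zeta)_+\le(1-a)_+^2+a^2(1/\zeta-1)_+ .
\]
This is immediate if $\zeta\ge1$ or $a\ge1$. Otherwise, the right side exceeds the left side by $(\zeta-a)^2/\zeta$. Applying it to the eigenvalues of $A$ gives $W\preceq(1-a)_+^2I+a^2U$ for every $a\ge0$.

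Let $s$ attain the minimum in the definition \eqref{eq:delta} of $\delta(S)$. We have $s>0$, because $\delta(S)\le D<d$. Evaluate the last matrix inequality at $z_i$ with $a=s\rho_{i+1}$, and sum over $i$:
\[
D\le\sum_{i=1}^d(1-s\rho_{i+1})_+^2+s^2\beta=\delta(S)-s^2+s^2\beta\le D+s^2(\beta-1).
\]
Hence $\beta\ge1$, and \eqref{eq:beta} completes the proof.
\end{proof}

To prove Theorem~\ref{thm:main}, apply Lemma~\ref{lem:potential}(c) with $m=1$ and sum over $t$:
\[
\cL_T(\Lambda_1)\le\Phi_D\Big(\Lambda_1+\sum_{t=1}^TG_t\Big)-\Phi_D(\Lambda_1)\le\Phi_D(A_T)-\Phi_D(\Lambda_1).
\]
With Lemma~\ref{lem:vaw}, this gives the first inequality. The second follows by using the weights $w(\Lambda_1)$, which are optimal for $\Phi_D(\Lambda_1)$, in the minimum that defines $\Phi_D(A_T)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{enumerate}
\item For $\Lambda_1=\lambda I_d$, all the weights equal $D/d$. Concavity of the logarithm bounds the weighted sum by $D\log(\tr(A_T)/(d\lambda))$, and $\tr(A_T)\le d\lambda+T\bar X^2$.
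\item Apply the theorem with $k$ in place of $D$. Weights equal to $1$ on the last $k$ indices give $\Phi_k(A_T)\le\sum_{i>d-k}\log\lambda_i(A_T)$. Since $(1-w)\log(1-w)\ge-w$, we also have $\Phi_k(\Lambda_1)\ge\sum_{i>d-k}\log\lambda_i(\Lambda_1)-k$.
\item Let $D'=\max_t\delta(X_tM)$ and $r=\lambda_1(\Lambda_1^{-1}A_T)$, so that $A_T\preceq r\Lambda_1$. The invariance of $\ell$ and Lemma~\ref{lem:potential}(c) give
\[
\cL_T(\Lambda_1)\le\Phi_{D'}(M^\top A_TM)-\Phi_{D'}(M^\top\Lambda_1M)\le D'\log r .
\]
We conclude with Lemma~\ref{lem:vaw}. \qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}

We adapt to matrix features the martingale construction used for $X_t=I_d$ by \citet{takimoto} and \citet{abernethy}. Each response is centered at the current ridge prediction, and its noise points in the direction of largest leverage.

\begin{lemma}\label{lem:adversary}
If $\sigma_1(X_t)\le\bar\sigma$ for all $t$, then for every $\gamma\ge1$,
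\[
\cV(X_{1:T})\ge\bar y^2\big(1-3\sqrt{d/\gamma}\big)_+\,\cL_T(\gamma\bar\sigma^2I_d).
\]
\end{lemma}

\begin{proof}
By rescaling, assume $\bar y=\bar\sigma=1$. Let $B_t=\gamma I_d+\sum_{s\le t}G_s$. Let $\alpha_t$ be the largest eigenvalue of $X_tB_t^{-1}X_t^\top$, with unit eigenvector $u_t$. Given independent uniform signs $\eta_t$, set $\mu_0=0$ and
\[
c_t=1-\norm{\mu_{t-1}}_2,\qquad y_t=X_t\mu_{t-1}+c_t\eta_tu_t,\qquad\mu_t=\mu_{t-1}+c_t\eta_tB_t^{-1}X_t^\top u_t .
\]
Since $\norm{B_t^{-1}X_t^\top u_t}_2\le1$, induction shows that $\norm{\mu_t}_2\le1$ and $\norm{y_t}_2\le1$. The responses and the competitor $\mu_T$ are thus admissible.

Let $F_t(\theta)=\gamma\norm{\theta}_2^2+\sum_{s\le t}\norm{X_s\theta-y_s}_2^2$. If $\mu_{t-1}$ minimizes $F_{t-1}$, then for all $z$,
\[
F_t(\mu_{t-1}+z)=F_{t-1}(\mu_{t-1})+c_t^2+z^\top B_tz-2c_t\eta_tu_t^\top X_tz .
\]
So $\mu_t$ minimizes $F_t$, and $F_t(\mu_t)=F_{t-1}(\mu_{t-1})+c_t^2(1-\alpha_t)$. The total loss of $\mu_T$ is therefore at most $\sum_tc_t^2(1-\alpha_t)$. Any forecaster has $\E\norm{\hat y_t-y_t}_2^2\ge\E c_t^2$, since $\eta_t$ is independent of the past. Hence
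\[
\cV(X_{1:T})\ge\sum_{t=1}^T\alpha_t\,\E c_t^2 .
\]

The process $(\mu_t)$ is a martingale. Convexity of $B\mapsto\tr(B^{-1})$ gives $\tr(B_s^{-2}G_s)\le\tr(B_{s-1}^{-1})-\tr(B_s^{-1})$, so
\[
\E\norm{\mu_t}_2^2\le\sum_{s\le t}\norm{B_s^{-1}X_s^\top u_s}_2^2\le\sum_{s\le t}\tr(B_s^{-2}G_s)\le d/\gamma .
\]
It follows that $\E c_t^2\ge(1-2\sqrt{d/\gamma})_+$. Finally, $a_t=\lambda_1(B_{t-1}^{-1}G_t)\le1/\gamma$, so that
\[
\alpha_t=\frac{a_t}{1+a_t}\ge(1-1/\gamma)\log(1+a_t).
\]
The claim follows from $(1-2\sqrt{d/\gamma})_+(1-1/\gamma)\ge(1-3\sqrt{d/\gamma})_+$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $X^{(1)},\dots,X^{(N)}\in\cX$, with repetitions allowed, and let $z_1,\dots,z_N$ be unit vectors with $\norm{X^{(i)}z_i}_2\ge1$. Suppose that
\[
0\le\kappa_0\le\sum_{i=1}^N\frac{\norm{X^{(i)}z_i}_2^2}{\sum_{j=1}^N\norm{X^{(j)}z_i}_2^2}.
\]
Then, for all $T$ and all $\varepsilon\in(0,1)$,
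\[
\cV_T(\cX)\ge(1-\varepsilon)\kappa_0\bar y^2\log\frac{\varepsilon^2T}{10dN\bar\sigma^2}.
\]
\end{lemma}

\begin{proof}
Present the $N$ matrices cyclically. Let $\Gamma=9d\bar\sigma^2/\varepsilon^2$, $B_t=\Gamma I_d+\sum_{s\le t}G_s$ and $g_i=\sum_j\norm{X^{(j)}z_i}_2^2\ge1$. During the $l$-th pass, $z_i^\top B_tz_i\le\Gamma+lg_i\le(\Gamma+l)g_i$. By \eqref{eq:sandwich}, this pass contributes at least $\kappa_0/(\Gamma+l)$ to $\cL_T(\Gamma I_d)$. Therefore
\[
\cL_T(\Gamma I_d)\ge\kappa_0\sum_{l=1}^{\lfloor T/N\rfloor}\frac1{\Gamma+l}\ge\kappa_0\log\frac{T}{N(\Gamma+1)}.
\]
Since $\bar\sigma\ge1$, we have $\Gamma+1\le10d\bar\sigma^2/\varepsilon^2$. Apply Lemma~\ref{lem:adversary} with $\gamma=9d/\varepsilon^2$.
\end{proof}

We now prove Theorem~\ref{thm:lower}. For $d=1$, it states that $\cV_T(\cX)\ge0$, which follows from Lemma~\ref{lem:adversary}. Let $d\ge2$, and rescale the class so that $\sigma_1(X)=1$. This does not change $\cV_T(\cX)$. The minimizer $s$ in \eqref{eq:delta} satisfies $s=\sum_{j\ge2}\rho_j(1-s\rho_j)_+$, and $s=0$ only if $\rho_2=0$. Consequently,
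\begin{equation}\label{eq:sumdelta}
\sum_{j=2}^d(1-s\rho_j)_+=\sum_{j=2}^d(1-s\rho_j)_+^2+s^2=\delta(X)-1 .
\end{equation}
For $j\ge2$, let $p_j=\rho_j(1-s\rho_j)_+/s$ if $\rho_j>0$, and $p_j=0$ otherwise. Then $\sum_jp_j\le1$, and $p_j/(p_j+\rho_j^2)=(1-s\rho_j)_+$ whenever $\rho_j>0$.

By rotation invariance, for each $j\ge2$ the class contains a matrix whose Gram matrix is $\diag(\rho_1^2,\dots,\rho_d^2)$ with entries $1$ and $j$ exchanged. Include this matrix $N_j=\lfloor dp_j/\varepsilon\rfloor+1$ times in the list, with test vector $e_j$. The list has length $N\le(1+\varepsilon)d/\varepsilon\le2d/\varepsilon$. These $N_j$ copies contribute to the sum in Lemma~\ref{lem:cycle} the amount
\[
\frac{N_j}{N_j+(N-N_j)\rho_j^2}.
\]
If $\rho_j=0$, this equals $1$. Otherwise, it is at least $p_j/(p_j+(1+\varepsilon)\rho_j^2)$. In both cases it is at least $(1-\varepsilon)(1-s\rho_j)_+$. By \eqref{eq:sumdelta}, Lemma~\ref{lem:cycle} applies with $\kappa_0=(1-\varepsilon)(\delta(X)-1)$. \qed

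\subsection{Proof of Proposition~\ref{prop:sequence}}

Assume $\bar\sigma=1$. The inequality $L\le d\log(1+T)$ follows from \eqref{eq:sandwich}, and the upper bound on $\cV(X_{1:T})$ from Lemma~\ref{lem:vaw}.

For the lower bound, take $\gamma=(1+L)^2$. As $\cL_T(\gamma I_d)\le L$, Lemma~\ref{lem:adversary} gives $\cV(X_{1:T})/\bar y^2\ge\cL_T(\gamma I_d)-3\sqrt d$. Next, the quantity
\[
\log\frac{\det(A+G_t)}{\det A}-\ell(A,G_t)=\sum_{i\ge2}\log\big(1+\lambda_i(X_tA^{-1}X_t^\top)\big)
\]
is nonincreasing in $A$. Sum it along the sequences started at $I_d$ and at $\gamma I_d$, and compare. With $G=\sum_tG_t$, we obtain
\[
L-\cL_T(\gamma I_d)\le\log\det(I_d+G)-\log\det(I_d+G/\gamma)\le d\log\gamma=2d\log(1+L).
\]
This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

A \emph{word} is a finite, possibly empty, sequence $\omega=(H_1,\dots,H_n)$, where $H_i=w_iX_i^\top X_i$ with $w_i>0$ and $X_i\in\cX$. Write $|\omega|=\sum_iH_i$ and $\cL(A,\omega)=\sum_i\ell(A+\sum_{j<i}H_j,H_i)$. For $c>0$, let $c\omega$ be the word with all weights multiplied by $c$. Define
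\[
\kappa=\sup\Big\{\frac{\cL(A,\omega)}{\log r}\ :\ A\succ0,\ r>1,\ A+|\omega|\preceq rA\Big\}.
\]
A word with a single nonzero term shows that $\kappa\ge1$, and \eqref{eq:sandwich} shows that $\kappa\le d$.

\emph{Step 1: potentials give upper bounds.} Suppose that $\cX$ has a potential of degree $\nu$. Since $\bar\sigma^2I_d+\sum_tG_t\preceq(1+T)\bar\sigma^2I_d$, telescoping gives $\cL_T(\bar\sigma^2I_d)\le\nu\log(1+T)$. By Lemma~\ref{lem:vaw}, MultiVAW satisfies $R_T(\theta)\le\bar\sigma^2\norm{\theta}_2^2+\nu\bar y^2\log(1+T)$. In particular, $\limsup_T\cV_T(\cX)/(\bar y^2\log T)\le\nu$.

\emph{Step 2: there is a potential of degree $\kappa$.} Let
\[
\Phi(A)=\inf_\omega\big\{\kappa\log\lambda_1(A+|\omega|)-\cL(A,\omega)\big\}.
\]
The definition of $\kappa$ gives $\cL(A,\omega)\le\kappa\log(\lambda_1(A+|\omega|)/\lambda_d(A))$, so $\Phi(A)\ge\kappa\log\lambda_d(A)$ is finite. Each function in the infimum is nondecreasing in $A$, hence so is $\Phi$. The substitution $\omega\mapsto c\omega$ gives $\Phi(cA)=\Phi(A)+\kappa\log c$. Restricting the infimum to words that begin with $G=X^\top X$ gives $\Phi(A)\le\Phi(A+G)-\ell(A,G)$.

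\emph{Step 3: the lower limit is at least $\kappa$.} Fix $0<\kappa'<\kappa$, and choose $(A,\omega,r)$ with $r>1$ and
\begin{equation}\label{eq:word}
A+|\omega|\preceq rA,\qquad\cL(A,\omega)>\kappa'\log r .
\end{equation}
Let $\omega^{(J)}$ be the concatenation of $\omega,r\omega,\dots,r^{J-1}\omega$. By induction, $A+|\omega^{(J)}|\preceq r^JA$. The block $r^j\omega$ therefore contributes at least $\cL(r^jA,r^j\omega)=\cL(A,\omega)$, and so $\cL(A,\omega^{(J)})\ge J\cL(A,\omega)$.

We make three changes, each of which preserves \eqref{eq:word}. First, replace $(\omega,r)$ by $(\omega^{(J)},\lceil r^J\rceil)$ for a large $J$, so that $r$ is an integer. Second, decrease the weights slightly so that they are rational, using the continuity of $\cL$. Third, multiply $A$ and $\omega$ by a suitable large integer, so that the weights are integers and $A\succeq\bar\sigma^2I_d$. Let $N$ be the sum of the resulting weights.

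By \eqref{eq:integral}, a term of integer weight $w$ can be replaced by $w$ consecutive terms of weight one without changing $\cL$. Thus $\omega^{(J)}$ is realized by a sequence of at most $Nr^J$ features from $\cX$. For $T\ge N$, take $J=\lfloor\log(T/N)/\log r\rfloor$ and complete this sequence arbitrarily. We obtain
\[
\kappa'\log\frac{T}{Nr}\le\cL_T(\bar\sigma^2I_d)\le d\log(1+T).
\]
Proposition~\ref{prop:sequence} then gives $\liminf_T\cV_T(\cX)/(\bar y^2\log T)\ge\kappa'$, and we let $\kappa'$ tend to $\kappa$.

Together, the three steps show that the limit exists, equals $\kappa$, and is the least degree of a potential. They also give the stated bound for MultiVAW. For a rotation invariant class, Lemma~\ref{lem:potential} gives $\kappa\le D$, and Theorem~\ref{thm:lower} gives $\kappa\ge D-1$. \qed

\subsection{Proof of Proposition~\ref{prop:ohf}}

By Lemma~\ref{lem:vaw}, it suffices to bound $\cL_T(\lambda I_{dm})$. With $D=\max_t\delta(S_t)$, properties (c) and (b) of Lemma~\ref{lem:potential} give
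\[
\cL_T(\lambda I_{dm})\le\frac Dd\log\det(A_T/\lambda)\le Dm\log\frac{\tr A_T}{dm\lambda}.
\]
As $\tr A_T\le dm\lambda+T\bar x^2\bar S^2$, this proves \eqref{eq:ohf1}.

Now let $D=\max_t\delta(S_tM)$, and change basis by $I_m\otimes M$. The features become $x_t^\top\otimes S_tM$ and the initial matrix becomes $\lambda I_m\otimes M^\top M$. The final matrix is at most $V\otimes M^\top M$, where $V=\lambda I_m+\bar S^2\sum_tx_tx_t^\top$. Property (c), monotonicity, and property (a) with $C=(V/\lambda)^{1/2}$ give
\[
\cL_T(\lambda I_{dm})\le\Phi(V\otimes M^\top M)-\Phi(\lambda I_m\otimes M^\top M)=D\log\det(V/\lambda)\le Dm\log\frac{\tr V}{m\lambda}.
\]
This proves \eqref{eq:ohf2}. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

Write $h=h(S)$.

\emph{Upper bound.} By \eqref{eq:ohf2}, it suffices to find $M$ such that $\delta(S'M)\le K$ for all $S'\in\mathcal S_k$. If $h+k\ge d$, any $M$ will do. Otherwise, let $M$ be symmetric with the same eigenvectors as $S^\top S$. Give it the eigenvalue $\sqrt{(h+1)/\lambda_j(S^\top S)}$ on the $j$-th eigenvector for $j\le h$, and the eigenvalue $1$ on the others. Since $\lambda_{h+1}(S^\top S)<h+1$,
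\[
\sigma_1(S'M)^2\le\sigma_1(SM)^2\le h+1 .
\]
Consider the vectors $z$ that are orthogonal to the first $h$ eigenvectors and vanish on the leaves deleted in $S'$. They form a space of dimension at least $d-h-k$, on which $\norm{S'Mz}_2=\norm{S'z}_2\ge\norm{z}_2$. Hence $\sigma_{d-h-k}(S'M)\ge1$, and \eqref{eq:cond} gives
\[
\delta(S'M)\le1+(h+k)+(h+1)=K .
\]

\emph{Lower bound.} We first localize the large eigenvalues of $S^\top S$ in disjoint parts of the tree.

\begin{lemma}\label{lem:cut}
Let $q=\lfloor h/2\rfloor$. There are unit vectors $z_1,\dots,z_q\in\R^d$ such that $\norm{Sz_i}_2^2\ge h$ and the vectors $Sz_i$ have pairwise disjoint supports.
\end{lemma}

\begin{proof}
Make the tree binary by inserting auxiliary nodes, which correspond to no row of $S$. In what follows, ``leaf'' always refers to one of the $d$ original leaves. For a connected set of nodes $E$, let $Z(E)$ be the space of vectors that are supported on the leaves in $E$ and whose coordinates sum to zero. If $z\in Z(E)$, then $Sz$ is supported in $E$. Indeed, a node outside $E$ lies either above all the nodes of $E$ or above none of them.

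Call $E$ \emph{heavy} if $Z(E)$ contains a unit vector with $\norm{Sz}_2^2\ge h$, and \emph{light} otherwise. As long as the remaining tree is nonempty and heavy, choose a deepest node whose remaining subtree is heavy, and remove that subtree. Suppose that $p$ subtrees are removed. The top node of each is not a leaf, since a single leaf is light. Below this node lie at most two subtrees, both light. The final remainder is empty or light.

The leaves are thus distributed among at most $2p+1$ disjoint light connected sets. The sum $Z$ of the corresponding spaces $Z(E)$ has codimension at most $2p+1$. By disjointness of supports, every nonzero $z\in Z$ satisfies $\norm{Sz}_2^2<h\norm{z}_2^2$. Hence $Z$ meets the span of the first $h$ eigenvectors of $S^\top S$ only at $0$. This forces $h\le2p+1$, that is, $p\ge q$. The removed subtrees are disjoint and heavy, so they provide the required vectors.
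\end{proof}

We build two lists of matrices in $\mathcal S_k$ for Lemma~\ref{lem:cycle}. In the first, for $i\in[k+1]$, the matrix $S^{(i)}$ keeps only leaf $i$ and the leaves $k+2,\dots,d$. With the test vectors $e_i$, the sum in Lemma~\ref{lem:cycle} equals $k+1$.

The second list is needed only if $h\ge2$. For $i\in[q]$, the matrix $S^{(i)}$ keeps all the leaves and the aggregated nodes in the support of $Sz_i$. Then $\norm{S^{(i)}z_i}_2^2\ge h$, while $\norm{S^{(j)}z_i}_2^2=1$ for $j\ne i$. The sum is at least $qh/(h+q-1)$, which is at least $h/3$ because $h\le2q+1$.

The better of the two lists has length at most $d$ and a sum at least $\max(h/3,k+1)\ge K/8$. Replace each of its pairs $(S^{(i)},z_i)$ by the $m$ pairs $(e_a^\top\otimes S^{(i)},e_a\otimes z_i)$, $a\in[m]$. This multiplies both the length and the sum by $m$. We conclude by applying Lemma~\ref{lem:cycle} in dimension $dm$, with $\kappa_0=Km/8$, $N\le dm$ and $\bar\sigma^2\le\norm{S}_F^2\le2d^2$. \qed

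\subsection{Proof of Proposition~\ref{prop:index}}

The claim is clear if $h=h(S)=1$. Otherwise, Lemma~\ref{lem:cut} provides $q\ge h/3$ vectors $z_i$. Let $d_i$ and $n_i$ be the sizes of the supports of $z_i$ and $Sz_i$. Since $S$ contains the rows of $I_d$, we have $d_i\le n_i$. Disjointness gives $\sum_id_i\le d$ and $\sum_in_i\le2d$.

By the Cauchy--Schwarz inequality, the squared coordinate of $Sz_i$ at a node is at most the number of leaves in the support of $z_i$ that lie below this node. Each leaf is counted by at most $\Delta$ nodes, so $h\le\norm{Sz_i}_2^2\le d_i\Delta$. The same inequality also gives $h\le n_id_i\le n_i^2$. Summing over $i$, we obtain
\[
h^2/3\le qh\le d\Delta,\qquad h^{3/2}/3\le q\sqrt h\le2d ,
\]
which are the two claimed bounds. \qed

\end{document}
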